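# A PRIMAL-DUAL LEVEL-SET METHOD WITH NEITHER A LOGARITHMIC FACTOR NOR A CONDITION MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods solve a constrained convex program by searching for its optimal value. Their known complexity bounds exceed the cost of one subproblem by a logarithmic factor or by a condition measure. Lin, Nadarajah, and Soheili removed the logarithm at the price of such a measure, and left open whether it can be removed from the condition-free approach of Aravkin et al. We give a new search that avoids both. It works in Euclidean norms and requires known regularity constants and a bound $D$ on the distance to a solution. It needs no constraint qualification.

For a simple objective and a constraint $\rho(Ax-b)\le0$, where $\rho$ has a computable proximal map and $\nu$-Hölder subgradients, the method reaches violation $\epsilon$ and objective error $\delta$ with $O(\|A\|D\,\epsilon^{-1/(1+\nu)})$ matrix-vector products, plus an additive polylogarithmic term. For smooth convex objectives and constraints with a bounded Jacobian, it finds an $\epsilon$-optimal and $\epsilon$-feasible point with $O(1/\epsilon)$ Lagrangian gradients and projections onto the domain. These orders in $\epsilon$ are optimal for deterministic methods in high dimension, even when the optimal value is known.

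**Key words.** constrained convex optimization, level-set methods, extragradient method, optimal complexity

**AMS subject classifications.** 90C25, 90C47, 90C60

## 1. Introduction.

We study two standard forms of constrained convex optimization. The first is

$$f^*:=\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed, convex, and easy to project onto, and $f,g_1,\dots,g_m$ are convex. The second is

$$f^*:=\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad\rho(Ax-b)\le0,\tag{2}$$

where $\rho$ is convex and $f$ is *simple*, meaning that one can project onto its sublevel sets in $\mathcal X$. Basis pursuit denoising is the best-known example of (2). We assume throughout that the minimum is attained. A point of $\mathcal X$ is $\epsilon$-optimal if its objective value is at most $f^*+\epsilon$, and $\epsilon$-feasible if no constraint function exceeds $\epsilon$ there. Vector norms are Euclidean and matrix norms are spectral.

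Level-set methods [2, 5, 11, 14, 18] guess a level $t$, minimize the violation of the constraints together with $f(x)\le t$, and revise $t$ by root finding. The Newton and secant schemes of Aravkin et al. [2] have bounds free of Lagrange multipliers and Slater constants. However, they multiply the cost of one subproblem by $O(\log(1/\epsilon))$. Lin, Nadarajah, and Soheili [12] approach $f^*$ from above and keep their iterates feasible. Their subproblem costs grow geometrically, which removes the logarithm but introduces powers of a condition measure $1/\beta$. They leave open whether the logarithm can also be removed from the approach of [2].

Later work faces the same alternative. The secant scheme of Deng, Lan, and Lin [3] pays the smaller of $\log(1/\epsilon)$ and a factor that grows with the multipliers. Zhang and Lan [20] obtain optimal matrix-vector counts that depend on an optimal multiplier. Root-finding methods for simple bilevel problems, where multipliers may not exist, lose logarithmic factors [8, 19]. The switching subgradient method [14, §3.2.4] avoids both losses, but only at the rate $\epsilon^{-2}$.

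We show that neither loss is needed at the faster primal-dual rates. Suppose that a bound $D$ on the distance from the starting point to a solution is known, along with the regularity constants below.

- For (2), let $\rho$ have a computable proximal map and Hölder parameters $(H,\nu)$ as in Assumption 4. A $\delta$-optimal and $\epsilon$-feasible point costs $O(\|A\|D(H/\epsilon)^{1/(1+\nu)})$ products with $A$ and $A^\top$, plus an additive polylogarithmic term (Theorem 8). The leading term is optimal for deterministic methods in high dimension (§4.3). Thus the logarithmic factor can be removed for these problems, although not by the Newton iteration's analysis (Remark 3).
- For (1), under the bounded-Jacobian Assumption 3, an $\epsilon$-optimal and $\epsilon$-feasible point costs $O(1/\epsilon)$ iterations in the smooth case (Theorem 5). All four orders in $\epsilon$ obtained in [12] hold for this task without a condition measure (Table 1).
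- If $\mathcal X$ is bounded and a strictly feasible, suboptimal point is given, exact feasibility can be maintained without the additional powers of $1/\beta$ in [12] (Corollary 7).

The method does not attempt to decide whether a trial level lies above or below $f^*$. To search among $N$ levels, it makes $O(\log^2N)$ calls to a first-order method, each using only an $O(1/\log^2N)$ fraction of the work needed to solve one subproblem. Such a short call still excludes a small region, either of primal solutions or of infeasibility certificates. The first kind of information is valid at every lower level, and the second at every higher level. Starting each call from suitable averages makes the information collected at different levels add up.

Several ingredients are classical. Querying a weighted median comes from noisy binary search [7, 16]. Averaging over only the relevant candidates comes from prediction with specialists [4]. We also use the relaxation step for linear inequalities [1] and the idea that a proximal step yields a separating hyperplane [17]. The inner solver is the extragradient method [10], in the forms analyzed in [6, 9]. To our knowledge, the search built from these ingredients and the resulting bounds are new.

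We count Lagrangian gradients, that is, products of the transposed Jacobian with one vector. Methods that evaluate the entire Jacobian and solve a quadratic program at each step [3, 14, 20] use a different cost model, about which we make no claim. We have not optimized numerical constants.

Section 2 presents the search and bounds its number of oracle calls. Section 3 constructs the oracle. Section 4 derives the overall complexity for (1) and (2) and recalls the matching lower bound.

## 2. Weighted-median level-set method.

We treat both problems in one framework. For each level $t\ge t_0$, let $\mathcal X_t\subseteq\mathbb R^n$ be nonempty, closed, and convex. Let $\mathcal Y$ be a nonempty subset of a Euclidean space, and let $\phi_t:\mathcal X_t\times\mathcal Y\to\mathbb R$ be convex in its first argument. Define

$$L(t,x):=\sup_{y\in\mathcal Y}\phi_t(x,y).$$

**Assumption 1.**

(a) If $t\le t'$, then $\mathcal X_t\subseteq\mathcal X_{t'}$ and $\phi_{t'}\le\phi_t$ on $\mathcal X_t\times\mathcal Y$.

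(b) For a known $\Delta>0$, there are $t^*\in[t_0,t_0+\Delta]$ and $x^*\in\mathcal X_{t^*}$ with $L(t^*,x^*)\le0$ and $\|x^*\|\le1$.

In §4 we take $t^*=f^*$ and obtain $\|x^*\|\le1$ by a change of variables.

**Definition 1.** Fix $\epsilon>0$ and $r\in(0,1]$. An *oracle* $\mathcal A$ receives a level $t$ and arbitrary vectors $\bar x,\bar y$, and returns one of the following.

- A *primal cut*: a unit vector $u$ such that
$$\langle u,x-\bar x\rangle\ge r\quad\text{for all }x\in\mathcal X_t\text{ with }L(t,x)\le0.\tag{3}$$
- A *dual cut*: a point $\hat x\in\mathcal X_t$, a unit vector $u$, and a number $\gamma\ge0$ such that
$$\phi_t(\hat x,y)\le\epsilon+\gamma\big(\langle u,y-\bar y\rangle-r\big)\quad\text{for all }y\in\mathcal Y.\tag{4}$$

A primal cut shows that no solution at level $t$ is closer than $r$ to $\bar x$. A dual cut shows that no $y$ within distance $r$ of $\bar y$ certifies a violation greater than $\epsilon$ at that level.

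Algorithm 1 keeps a weight and two *records* for each level. A record $(z,s)$ represents the inequality $\langle z,\cdot\rangle\ge s$, a nonnegative combination of earlier cuts. A level leaves the search when one of its two inequalities has no solution in the unit ball.

---

**Algorithm 1** Weighted-Median Level-Set Method

1. **Input:** $t_0$, $\Delta$, and tolerances $\epsilon,\delta>0$.
2. **Initialization:** Set $N=\lceil\Delta/\delta\rceil$ and $r=1/(1+\ln N)$. For $i=1,\dots,N$, set $t_i=t_0+i\delta$ and $w_i=1$. Set the primal record $(p_i,\pi_i)$ and the dual record $(q_i,\sigma_i)$ to zero. Call $i$ *active* while $w_i>0$.
3. **While** some index is active:
   - (a) With $W=\sum_iw_i$, choose $j$ such that $\sum_{i\le j}w_i\ge W/2$ and $\sum_{i\ge j}w_i\ge W/2$.
   - (b) Call $\mathcal A(t_j,\bar x,\bar y)$, where
   $$\bar x=\frac{\sum_{i\le j}w_ip_i}{\sum_{i\le j}w_i},\qquad\bar y=\frac{\sum_{i\ge j}w_iq_i}{\sum_{i\ge j}w_i}.$$
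   - (c) For a primal cut, let $I$ be the set of active $i\le j$, let $\bar z=\bar x$, and let $(z_i,s_i)$ refer to the primal record. For a dual cut, let $I$ be the set of active $i\ge j$, let $\bar z=\bar y$, and let $(z_i,s_i)$ refer to the dual record.
   - (d) Set $\theta=\langle u,\bar z\rangle+r$. For each $i\in I$, compute the *step* $d_i=\max\{0,\theta-\langle u,z_i\rangle\}$ and update
   $$z_i\leftarrow z_i+d_iu,\qquad s_i\leftarrow s_i+d_i\theta,\qquad w_i\leftarrow2^{-d_i/5}w_i.$$
   - (e) For each $i\in I$ with $s_i>\|z_i\|$, set $w_i=0$. Mark $i$ *rejected* if the cut was primal and *accepted* if it was dual.
4. **Output:** For the smallest accepted index $i$, if there is one, return $t_i$ and the pair $(x,\gamma)$ constructed in Lemma 1(c).

---

**Lemma 1.** *Suppose Assumption 1(a) holds. After any iteration of Algorithm 1:*

(a) *If $i$ is active, then $\|p_i\|,\|q_i\|\le2$, and the squares of all its steps sum to at most $2$.*

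(b) *If Assumption 1(b) holds and $t_i\ge t^*$, then $i$ is not rejected.*

(c) *If $i$ is accepted, the earlier dual cuts yield $x\in\mathcal X_{t_i}$ and $\gamma\ge0$ such that $\phi_{t_i}(x,y)\le\epsilon+\gamma(\|y\|-1)$ for all $y\in\mathcal Y$.*

**Proof.** (a) A step $d$ applied to a record $(z,s)$ changes $s-\frac12\|z\|^2$ by

$$d\big(\theta-\langle u,z\rangle\big)-\tfrac12d^2=\tfrac12d^2.$$

Hence $s=\frac12\|z\|^2+\frac12\sum d^2$, where the sum is over the steps applied to this record. An active index has $s\le\|z\|$, so

$$0\le\sum d^2\le2\|z\|-\|z\|^2\le1.$$

Applying this to both records proves (a).

(b) Every primal cut applied to $i$ was generated at a level $t_j\ge t_i\ge t^*$. By Assumption 1, $x^*\in\mathcal X_{t_j}$ and $L(t_j,x^*)\le0$. Thus (3) gives $\langle u,x^*\rangle\ge\theta$ for this cut. Multiplying by the steps and summing gives $\pi_i\le\langle p_i,x^*\rangle\le\|p_i\|$.

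(c) Index by $k$ the dual cuts applied to $i$ with a positive step, and write their data as $\hat x^k,u^k,\gamma^k,\theta^k,d^k$. There is at least one such cut. Each was generated at a level at most $t_i$. By (4) and Assumption 1(a), $\hat x^k\in\mathcal X_{t_i}$ and

$$\phi_{t_i}(\hat x^k,y)\le\epsilon+\gamma^k\big(\langle u^k,y\rangle-\theta^k\big)\quad\text{for all }y\in\mathcal Y.$$

If some $\gamma^k=0$, take $x=\hat x^k$ and $\gamma=0$. Otherwise set

$$Q=\sum_k\frac{d^k}{\gamma^k},\qquad x=\frac1Q\sum_k\frac{d^k}{\gamma^k}\hat x^k,\qquad\gamma=\frac{\|q_i\|}Q.$$

We have $q_i=\sum_kd^ku^k$ and $\sigma_i=\sum_kd^k\theta^k>\|q_i\|$. Convexity therefore gives

$$\phi_{t_i}(x,y)\le\epsilon+\frac{\langle q_i,y\rangle-\sigma_i}{Q}\le\epsilon+\gamma(\|y\|-1).\qquad\square$$

**Theorem 2.** *Under Assumption 1(a), Algorithm 1 stops after at most $50/r^2=50(1+\ln N)^2$ oracle calls. If Assumption 1(b) also holds, it returns $t\le t^*+\delta$, $x\in\mathcal X_t$, and $\gamma\ge0$ such that*

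$$\phi_t(x,y)\le\epsilon+\gamma(\|y\|-1)\quad\text{for all }y\in\mathcal Y.\tag{5}$$

**Proof.** Consider one iteration, with weights and records taken before the update. The vector $\bar z$ is the weighted average of the $z_i$ over $I$, and $I$ carries at least half of the total weight. Therefore

$$\sum_{i\in I}w_id_i\ge\sum_{i\in I}w_i\big(r+\langle u,\bar z-z_i\rangle\big)=r\sum_{i\in I}w_i\ge\frac{rW}2.$$

Lemma 1(a) gives $d_i\le r+\|\bar z\|+\|z_i\|\le5$. Since $2^{-a}\le1-a/2$ on $[0,1]$, the total weight falls by at least $\frac1{10}\sum_{i\in I}w_id_i\ge rW/20$. After $T$ iterations it is thus at most $Ne^{-rT/20}$.

Suppose some index is still active at that time. By Lemma 1(a) and the Cauchy–Schwarz inequality, its steps sum to at most $\sqrt{2T}$. Its weight is then at least $2^{-\sqrt{2T}/5}\ge e^{-\sqrt T/5}$. Comparing the two bounds gives

$$\frac{rT}{20}\le\ln N+\frac{\sqrt T}5.\tag{6}$$

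Put $a=r\sqrt T$. Multiplying (6) by $20r$ and using $r\ln N<1$ gives $a^2<20+4a$, so $a<7$. Hence $T<49/r^2$ as long as an index is active, and the number of calls is at most $49/r^2+1\le50/r^2$.

Finally, let $i^*$ be the smallest index with $t_{i^*}\ge t^*$. It exists and satisfies $t_{i^*}\le t^*+\delta$. By Lemma 1(b) it is never rejected, so it is accepted by the time the algorithm stops. The returned index is at most $i^*$, and (5) follows from Lemma 1(c). $\square$

The weights decay with the sum of the steps, whereas Lemma 1 bounds the sum of their squares. This is why $\ln N$ enters (6) additively. The number of calls is of order $r^{-2}+r^{-1}\ln N$, and our choice of $r$ makes the second term no larger than the first.

**Remark 1.** The $N$ records need not be stored separately. Each iteration updates the active indices in a prefix or a suffix. After $T$ iterations, the indices therefore form at most $T+1$ intervals on which all data coincide. The entire search takes $O((1+\ln N)^4)$ vector additions and inner products outside the oracle.

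## 3. First-order oracle.

We now produce a cut at a cost proportional to $r^2$, which cancels the factor $1/r^2$ in Theorem 2. We write $z=(x,y)$.

**Assumption 2.** We have $\phi_t(x,y)=\Phi_t(x,y)-h(y)$, where $\Phi_t$ is affine in $y$ and $h$ is a closed proper convex function with domain $\mathcal Y$. There is a closed convex set $\mathcal Z$ containing every $\mathcal X_t\times\mathcal Y$, and there are maps $F_t$ on $\mathcal Z$ with the following properties. On $\mathcal X_t\times\mathcal Y$, the first block of $F_t$ is a subgradient of $\Phi_t$ in $x$ and the second is $-\nabla_y\Phi_t$. For known constants $\Lambda>0$ and $\Gamma\ge0$,

$$\|F_t(z)-F_t(z')\|\le\Lambda\|z-z'\|+\Gamma\quad\text{for all }z,z'\in\mathcal Z.$$

Let $P_t(x,y)=h(y)$ for $x\in\mathcal X_t$, and $P_t(x,y)=+\infty$ otherwise. Its proximal map consists of a projection onto $\mathcal X_t$ and a proximal map of $h$.

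---

**Oracle 1** Truncated Extragradient Method

1. **Input:** Level $t$ and center $\bar z=(\bar x,\bar y)$.
2. Set $\tau=1/(2\Lambda+2\Gamma^2/\epsilon)$, $K=\lceil2r^2/(\tau\epsilon)\rceil$, and $\eta=1/(2\tau K)$. Let $z^0$ be the projection of $\bar z$ onto $\mathcal Z$.
3. **For** $k=0,\dots,K-1$, compute
$$\tilde z^k=\operatorname{prox}_{\tau P_t}\big(z^k-\tau F_t(z^k)\big),\qquad z^{k+1}=\operatorname{prox}_{\tau P_t}\big(z^k-\tau F_t(\tilde z^k)\big).$$
4. Write $\tilde z^k=(\tilde x^k,\tilde y^k)$. Set $\hat x=\frac1K\sum_k\tilde x^k$, $(\xi,\zeta)=z^K-\bar z$, and
$$c=\sup_{y\in\mathcal Y}\big\{\phi_t(\hat x,y)-2\eta\langle\zeta,y-\bar y\rangle\big\}+\eta\|\zeta\|^2.$$
5. **If** $c\ge3\epsilon/4$, return the primal cut $u=\xi/\|\xi\|$. **Otherwise**, return the dual cut $\hat x$, $u=\zeta/\|\zeta\|$, $\gamma=2\eta\|\zeta\|$. If the vector to be normalized is zero, use any unit vector.

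---

Because $\Phi_t$ is affine in $y$, computing $c$ takes one evaluation of the conjugate of $h$.

**Proposition 3.** *Under Assumption 2, Oracle 1 satisfies Definition 1 and performs at most $4r^2(\Lambda/\epsilon+\Gamma^2/\epsilon^2)+1$ iterations.*

**Proof.** The iteration count follows from the definition of $K$. Write $F=F_t$ and $P=P_t$, and fix $z\in\mathcal X_t\times\mathcal Y$. The optimality conditions of the two proximal steps give

$$2\tau\big[\langle F(\tilde z^k),z^{k+1}-z\rangle+P(z^{k+1})-P(z)\big]\le\|z-z^k\|^2-\|z-z^{k+1}\|^2-\|z^{k+1}-z^k\|^2,$$

$$2\tau\big[\langle F(z^k),\tilde z^k-z^{k+1}\rangle+P(\tilde z^k)-P(z^{k+1})\big]\le\|z^{k+1}-z^k\|^2-\|z^{k+1}-\tilde z^k\|^2-\|\tilde z^k-z^k\|^2.$$

Assumption 2 and $\tau\Lambda\le1/2$ imply

$$\begin{aligned}2\tau\langle F(\tilde z^k)-F(z^k),\tilde z^k-z^{k+1}\rangle&\le\tau^2\|F(\tilde z^k)-F(z^k)\|^2+\|\tilde z^k-z^{k+1}\|^2\\&\le\|\tilde z^k-z^k\|^2+2\tau^2\Gamma^2+\|\tilde z^k-z^{k+1}\|^2.\end{aligned}$$

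Adding these three inequalities yields

$$2\tau\big[\langle F(\tilde z^k),\tilde z^k-z\rangle+P(\tilde z^k)-P(z)\big]\le\|z-z^k\|^2-\|z-z^{k+1}\|^2+2\tau^2\Gamma^2.$$

Since $\Phi_t$ is convex in $x$ and affine in $y$, the bracket is at least $\phi_t(\tilde x^k,y)-\phi_t(x,\tilde y^k)\ge\phi_t(\tilde x^k,y)-L(t,x)$. We average over $k$ and use $\tau\Gamma^2\le\epsilon/2$ and $\|z-z^0\|\le\|z-\bar z\|$ to obtain

$$\phi_t(\hat x,y)-L(t,x)\le\frac\epsilon2+\eta\big(\|z-\bar z\|^2-\|z-z^K\|^2\big).$$

The difference of squares equals $2\langle\xi,x-\bar x\rangle-\|\xi\|^2+2\langle\zeta,y-\bar y\rangle-\|\zeta\|^2$. Moving the terms in $y$ to the left and taking the supremum gives

$$c\le L(t,x)+\frac\epsilon2+2\eta\langle\xi,x-\bar x\rangle-\eta\|\xi\|^2\quad\text{for all }x\in\mathcal X_t.\tag{7}$$

The choice of $K$ ensures $\eta r^2\le\epsilon/4$. Hence

$$\epsilon/4+\eta a^2\ge2\eta ra\quad\text{for all }a\ge0.\tag{8}$$

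Suppose $c\ge3\epsilon/4$, and let $x\in\mathcal X_t$ satisfy $L(t,x)\le0$. By (7) and (8),

$$2\eta\langle\xi,x-\bar x\rangle\ge\epsilon/4+\eta\|\xi\|^2\ge2\eta r\|\xi\|.$$

This proves (3) if $\xi\ne0$. If $\xi=0$, the first inequality shows that no such $x$ exists, so (3) holds vacuously.

Suppose instead that $c<3\epsilon/4$. The definition of $c$ and (8) give, for all $y\in\mathcal Y$,

$$\phi_t(\hat x,y)\le\epsilon-\big(\epsilon/4+\eta\|\zeta\|^2\big)+2\eta\langle\zeta,y-\bar y\rangle\le\epsilon+2\eta\big(\langle\zeta,y-\bar y\rangle-r\|\zeta\|\big),$$

which is (4). $\square$

Multiplying the counts in Theorem 2 and Proposition 3 gives the bound used in the rest of the paper.

**Corollary 4.** *Under Assumptions 1(a) and 2, Algorithm 1 with Oracle 1 performs at most*

$$200\Big(\frac\Lambda\epsilon+\frac{\Gamma^2}{\epsilon^2}\Big)+50(1+\ln N)^2$$

*extragradient iterations in total.*

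The first term has the order of the standard extragradient bound for a single level.

## 4. Overall iteration complexity.

From now on, "iteration" means an extragradient iteration.

### 4.1. General objective and constraints.

For problem (1), define

$$G_t(x)=\big(f(x)-t,\,g_1(x),\dots,g_m(x)\big),\qquad E(x)=\big\|[G_{f^*}(x)]_+\big\|,$$

where $[\cdot]_+$ is the componentwise positive part. A point with $E(x)\le\epsilon$ is $\epsilon$-optimal and $\epsilon$-feasible. Let $J(x)$ be a matrix whose rows are subgradients of $f,g_1,\dots,g_m$ at $x$.

**Assumption 3.** There are known constants $M>0$ and $S,B\ge0$ such that, for all $x,x'\in\mathcal X$ and all $y\ge0$ with $\|y\|\le1$,

$$\|J(x)\|\le M,\qquad\|(J(x)-J(x'))^\top y\|\le S\|x-x'\|+B.$$

Smooth problems have $B=0$. For non-smooth problems one may take $S=0$ and $B=2M$. Integration along segments shows that $G_t$ is $M$-Lipschitz on $\mathcal X$.

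Our $M$ bounds the spectral norm of $J$, in keeping with the Euclidean measure $E$. It can be up to $\sqrt{m+1}$ times the bound on individual rows used in [12]. Comparisons with [12] therefore concern the dependence on $\epsilon$ and $\beta$.

**Theorem 5.** *Suppose Assumption 3 holds, and we are given $x_0\in\mathcal X$ and $D>0$ such that some optimal solution lies within distance $D$ of $x_0$. For any $\epsilon>0$, Algorithm 1 with Oracle 1 finds $x\in\mathcal X$ with $E(x)\le\epsilon$ in at most*

$$800\Big(\frac{SD^2+MD}\epsilon+\frac{B^2D^2}{\epsilon^2}\Big)+100$$

*iterations. The numbers of evaluations of $G_t$, products $J(x)^\top y$, projections onto $\mathcal X$, and other vector operations are of the same order.*

**Proof.** Take $\mathcal X_t=\mathcal X$, $\mathcal Y=\{y\ge0:\|y\|\le1\}$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\Phi_t(x,y)=\langle y,G_t(x)\rangle$, and let $h$ be the indicator function of $\mathcal Y$. Then $L(t,x)=\|[G_t(x)]_+\|$.

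Use the variable $x'=(x-x_0)/D$. Since $|f^*-f(x_0)|\le MD$, Assumption 1 holds with $t^*=f^*$, $t_0=f(x_0)-MD$, and $\Delta=2MD$. In the variables $(x',y)$,

$$F_t=\big(DJ(x)^\top y,\,-G_t(x)\big),$$

so Assumption 2 holds with $\Lambda=SD^2+MD$ and $\Gamma=BD$.

Run Algorithm 1 with both tolerances equal to $\epsilon/2$. Since $\mathcal Y$ lies in the unit ball, (5) gives $L(t,x)\le\epsilon/2$. As $t\le f^*+\epsilon/2$, it follows that $E(x)\le\epsilon$.

Here $N=\lceil4MD/\epsilon\rceil$ and $(1+\ln N)^2\le2N$. Corollary 4 bounds the number of iterations by

$$\frac{400(SD^2+MD)}\epsilon+\frac{800B^2D^2}{\epsilon^2}+100\Big(\frac{4MD}\epsilon+1\Big),$$

which implies the stated bound. The last claim follows from Remark 1 and $(1+\ln N)^4=O(N)$. $\square$

**Corollary 6.** *In the setting of Theorem 5, let $f,g_1,\dots,g_m$ be strongly convex with a known modulus $\mu>0$. For $0<\epsilon\le MD/2$, restarting the method yields $E(x)\le\epsilon$ in*

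$$O\Big(\frac M{\sqrt{\mu\epsilon}}+\frac{B^2}{\mu\epsilon}+\Big(1+\frac S\mu\Big)\ln\frac{MD}\epsilon\Big)$$

*iterations.*

**Proof.** The function $\max\{f-f^*,g_1,\dots,g_m\}$ is $\mu$-strongly convex, nonnegative on $\mathcal X$, zero at the optimal solution $x^*$, and at most $E$. Thus $E(x)\ge\frac\mu2\|x-x^*\|^2$.

Let $\epsilon_k=2^{-k}MD$. Since $E$ is $M$-Lipschitz, $E(x_0)\le\epsilon_0$. Given $x_k$ with $E(x_k)\le\epsilon_k$, apply Theorem 5 with starting point $x_k$, radius $\sqrt{2\epsilon_k/\mu}$, and accuracy $\epsilon_{k+1}$. This takes

$$O\Big(1+\frac S\mu+\frac M{\sqrt{\mu\epsilon_k}}+\frac{B^2}{\mu\epsilon_k}\Big)$$

iterations. Summing over all $k$ with $\epsilon_k>\epsilon$ proves the claim. $\square$

**Table 1.** Leading terms of the iteration bounds for (1) as $\epsilon\to0$, under the hypotheses of Theorem 5 and Corollary 6.

| Case | Convex | Strongly convex |
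|---|---|---|
| Smooth ($B=0$) | $(SD^2+MD)/\epsilon$ | $M/\sqrt{\mu\epsilon}$ |
| Non-smooth ($S=0$, $B=2M$) | $M^2D^2/\epsilon^2$ | $M^2/(\mu\epsilon)$ |

We next return to exact feasibility. Let $e\in\mathcal X$ satisfy $\max_ig_i(e)<0$ and $f(e)>f^*$, and put

$$\ell:=-\min_{x\in\mathcal X}\max\{f(x)-f(e),g_1(x),\dots,g_m(x)\}.$$

This number is positive [12, Lemma 1]. In the notation of [12], $\ell=-L^*(t_0)$ and $\beta=\ell/(f(e)-f^*)$.

**Corollary 7.** *Suppose Assumption 3 holds, $\mathcal X$ has diameter at most a known $D$, and such a point $e$ is given. There is a method that uses neither $\ell$ nor $\beta$ and always holds a feasible point. For every $\epsilon\in(0,1]$, this point satisfies $f(x)-f^*\le\epsilon(f(e)-f^*)$ after*

$$O\Big(\frac{SD^2+MD}{\ell\epsilon}+\frac{B^2D^2}{\ell^2\epsilon^2}\Big)$$

*iterations.*

**Proof.** For $k=0,1,\dots$, let $\epsilon_k=2^{-k}MD$. Run the method of Theorem 5 from $e$, with accuracy $\epsilon_k$ and the tightened constraints $g_i+\epsilon_k\le0$. Keep the best feasible point among $e$ and the outputs. By Corollary 4, the iteration bound for each run holds even if its tightened problem is infeasible.

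Let $k$ be the first index with $\epsilon_k\le\ell\epsilon$. Since $\ell\le MD$, we have $\epsilon_k\ge\ell\epsilon/2$. Let $x^e$ attain the minimum defining $\ell$, and put $\alpha=\epsilon_k/\ell\le\epsilon$. The point $(1-\alpha)x^*+\alpha x^e$ satisfies the tightened constraints, and its objective value is at most $f^*+\alpha(f(e)-f^*)-\epsilon_k$. The output of run $k$ is therefore feasible for (1) and has value at most $f^*+\alpha(f(e)-f^*)$. The costs of runs $0,\dots,k$ are bounded by a geometric series. $\square$

The corresponding bounds in [12] contain the same powers of $\ell\epsilon$, multiplied by further powers of $1/\beta$. Unlike the method of [12], Corollary 7 supplies no stopping test when $\ell$ is unknown.

### 4.2. Simple objective and a composite constraint.

**Assumption 4.** In problem (2), $A\ne0$ has a known norm, and the following hold.

(a) The sets $\mathcal X_t=\{x\in\mathcal X:f(x)\le t\}$ are closed and convex, and projections onto them are available.

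(b) The function $\rho$ is finite and convex. Its values, a subgradient $\rho'$, and its proximal maps are available. For known $H>0$ and $\nu\in[0,1]$,
$$\rho(v+w)\le\rho(v)+\langle\rho'(v),w\rangle+H\|w\|^{1+\nu}\quad\text{for all }v,w.\tag{9}$$

(c) We are given $x_0\in\mathcal X$ and $D,\Delta>0$ such that $f(x_0)\le f^*\le f(x_0)+\Delta$ and $\|x_0-x^*\|\le D$ for some optimal solution $x^*$.

Lipschitz functions $\rho$ satisfy (9) with $\nu=0$, and smooth ones with $\nu=1$. Part (a) allows $f$ to be quasiconvex. In part (c), one can take $x_0$ to minimize $f$ on $\mathcal X$; for a gauge on $\mathbb R^n$, this is the origin.

**Theorem 8.** *Suppose Assumption 4 holds. Let $\delta>0$ and $0<\epsilon<\epsilon_0:=\rho(Ax_0-b)$. Restarting Algorithm 1 with Oracle 1 yields $x\in\mathcal X$ with*

$$f(x)\le f^*+\delta,\qquad\rho(Ax-b)\le\epsilon$$

*in at most*

$$2800\,\|A\|D\Big(\frac H\epsilon\Big)^{\frac1{1+\nu}}+50\Big\lceil\log_2\frac{\epsilon_0}\epsilon\Big\rceil\Big(1+\ln\Big\lceil\frac\Delta\delta\Big\rceil\Big)^2$$

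*iterations. The numbers of products with $A$ and $A^\top$, projections, and operations on $\rho$ are of the same order.*

**Proof.** Let $\rho^*$ be the conjugate of $\rho$, let $\mathcal Y=\operatorname{dom}\rho^*$, and set

$$\phi(x,y)=\langle y,Ax-b\rangle-\rho^*(y).$$

Then $\sup_y\phi(x,y)=\rho(Ax-b)$. With $\epsilon_k=2^{-k}\epsilon_0$, we construct points $x_k\in\mathcal X_{f^*+\delta}$ such that $\rho(Ax_k-b)\le\epsilon_k$. The given point $x_0$ qualifies.

Given $x_k$, define

$$v=Ax_k-b,\qquad y_k=\rho'(v),\qquad a_k=(\epsilon_k/H)^{1/(1+\nu)},\qquad R=2\epsilon_k/a_k.$$

For $y\in\mathcal Y$, choose $w$ with $\|w\|=a_k$ and $\langle y-y_k,w\rangle=a_k\|y-y_k\|$. By (9),

$$\rho^*(y)\ge\langle y,v+w\rangle-\rho(v+w)\ge\langle y,v\rangle+a_k\|y-y_k\|-\rho(v)-\epsilon_k.$$

Since $\rho(v)\le\epsilon_k$, this gives

$$\phi(x_k,y)\le2\epsilon_k\Big(1-\frac{\|y-y_k\|}R\Big).\tag{10}$$

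Now use the variables $x'=(x-x_0)/D$ and $y'=(y-y_k)/R$, and take $\phi_t=\phi$. Assumption 1 holds with $t_0=f(x_0)$ and $t^*=f^*$. The map $F_t=(DA^\top y,\,-R(Ax-b))$ satisfies Assumption 2 on the whole space, with $\Lambda=\|A\|DR$ and $\Gamma=0$. Proximal maps of $\rho^*$ follow from Moreau's identity, and the number $c$ in Oracle 1 requires one evaluation of $\rho$.

Run Algorithm 1 with tolerances $\epsilon_{k+1}$ and $\delta$. By Theorem 2, it returns $x\in\mathcal X_{f^*+\delta}$ and $\gamma\ge0$ with

$$\phi(x,y)\le\epsilon_{k+1}+\gamma\Big(\frac{\|y-y_k\|}R-1\Big)\quad\text{for all }y\in\mathcal Y.\tag{11}$$

Set

$$x_{k+1}=\frac{\gamma x_k+2\epsilon_kx}{\gamma+2\epsilon_k}\in\mathcal X_{f^*+\delta}.$$

In the corresponding combination of (10) and (11), the terms in parentheses cancel. Hence $\phi(x_{k+1},y)\le\epsilon_{k+1}$ for all $y\in\mathcal Y$, so $\rho(Ax_{k+1}-b)\le\epsilon_{k+1}$.

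By Corollary 4, this run takes at most $800\|A\|D/a_k+50(1+\ln N)^2$ iterations. We perform it for the $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ indices with $\epsilon_k>\epsilon$. Over these indices,

$$\sum_k\frac1{a_k}\le\frac{(H/\epsilon)^{1/(1+\nu)}}{1-2^{-1/2}}\le3.5\,(H/\epsilon)^{1/(1+\nu)}.\qquad\square$$

The schemes of [2] return a point with $f(x)\le f^*$. Theorem 8 allows an error $\delta$, which affects only the additive term.

**Remark 2.** The proof uses only the feasibility of $x^*$, provided that $f^*$ is replaced by $f(x^*)$ in Assumption 4(c) and in the conclusion. It therefore applies to the simple bilevel problem of minimizing $f$ over the minimizers of $\rho(Ax-b)$ on $\mathcal X$. For $\nu=1$, an accelerated gradient method finds an attained value $\lambda$ within $\epsilon$ of the lower-level minimum in $O(1+\|A\|D\sqrt{H/\epsilon})$ iterations [14, §2.2]. Applying Theorem 8 to $\rho-\lambda$ then gives lower-level error $2\epsilon$ and upper-level error $\delta$, with no multiplicative logarithm.

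**Remark 3.** The geometric-sum argument of [12] does not carry over to the Newton iteration of [2]. For an integer $\kappa\ge2$, let

$$v(t)=\max_{0\le k\le\kappa}\ 8\epsilon\,(1-1/\kappa)^k\big(1-t/\kappa^{k+1}\big).$$

This is the level function $\min\{\rho(x):f(x)\le t\}$ of the scalar problem with $f(x)=x$ and $\rho=v$. At $t=\kappa^k$, only piece $k$ is active, so an exact Newton step leads to $\kappa^{k+1}$. Starting from $t=1$, the first $\kappa$ values of $v$ all lie in $[2\epsilon,8\epsilon]$. The root is $t^*=\kappa^{\kappa+1}$. Thus on the order of $\ln t^*/\ln\ln t^*$ subproblems call for accuracy $O(\epsilon)$.

### 4.3. Optimality.

The following lower bound is classical [13, 15]. We include a short proof.

**Proposition 9.** *Let $M,D>0$ and $n\ge2k+2$. Consider a deterministic method that is given $b$, makes $k$ queries $(x,y)\mapsto(Ax,A^\top y)$, and outputs $\hat x$. There are $A\in\mathbb R^{n\times n}$ and $b$ such that $\|A\|\le M$, the system $Ax=b$ has a solution of norm $D$, and*

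$$\|A\hat x-b\|\ge\frac{MD}{2(k+1)}.$$

**Proof.** Put $\kappa=k+1$. For orthonormal systems $u_1,\dots,u_\kappa$ and $v_1,\dots,v_\kappa$, with $u_{\kappa+1}=0$, let

$$A=\frac M2\sum_{i=1}^\kappa(u_i-u_{i+1})v_i^\top,\qquad b=\frac{MD}{2\sqrt\kappa}\,u_1.$$

Then $\|A\|\le M$, and $D\kappa^{-1/2}\sum_iv_i$ solves $Ax=b$.

Fix $u_1$ in advance. On receiving query $j$, choose $v_j$ orthogonal to the earlier $v_i$ and to all $x$-queries so far. Choose $u_{j+1}$ orthogonal to the earlier $u_i$ and to all $y$-queries so far. The answer to query $j$ then depends only on vectors already chosen. Finally, choose $v_\kappa$ in the same way and also orthogonal to $\hat x$.

The unit vector $s=\kappa^{-1/2}\sum_iu_i$ satisfies $\langle s,A\hat x\rangle=0$ and $\langle s,b\rangle=MD/(2\kappa)$, which proves the bound. $\square$

Take $f\equiv0$ and $x_0=0$, so that the optimal value is known. The function $\rho=\frac H2\|\cdot\|^{1+\nu}$ satisfies (9). By Proposition 9, $\epsilon$-feasibility in (2) then requires

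$$k+1\ge\tfrac14MD(H/\epsilon)^{1/(1+\nu)}$$

in the worst case over $\|A\|\le M$. Likewise, the constraints $Ax-b\le0$ and $b-Ax\le0$ show that reaching $E(x)\le\epsilon$ in (1) requires $\Omega(MD/\epsilon)$ Lagrangian gradients.

For deterministic methods in high dimension, the leading term of Theorem 8 is therefore optimal, and so is Theorem 5 when $B=0$ and $SD=O(M)$. In these classes, not knowing the optimal value changes the leading term by at most an absolute constant factor.
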